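\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mbox{s.t.}}
\newcommand{\qmod}[1]{\mathit{QM}[#1]}
\newcommand{\osc}{\operatorname{osc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Divergence of Polynomial Lower Bounds for Two-Stage Stochastic
Programs: The Critical Dimension and the Worst-Case Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-stage stochastic program can be bounded from below by replacing its
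recourse function with the polynomial minorant of degree $d$ that has the
largest integral. Zhong, Cui and Nie proved that these minorants converge in
$\mc{L}^1$. We ask whether the resulting bounds converge to the optimal value.
For Lipschitz recourse and the uniform measure on a convex first-stage set in
$\re^n$, convergence is guaranteed if and only if $n=1$. For a newsvendor
problem with $n\ge2$ suppliers, the gap has exact order $d^{2n-4}$. Thus it
stays away from zero for $n=2$, and the bounds tend to $-\infty$ for $n\ge3$,
where the computed decisions can converge to the worst feasible point. The same
happens for Moment-SOS relaxations. We prove a matching upper bound for all but
an arbitrarily small fraction of the dilations of any convex first-stage set.
Finally, we give a problem on which $d^{1/10}$ rounds of adaptive reweighting
do not prevent the divergence.
\end{abstract}

\noindent{\bf Keywords:} two-stage stochastic programs, polynomial
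optimization, one-sided approximation, divergence

\noindent{\bf MSC Classification:} 90C15, 90C23, 41A29

\section{Introduction}

In a two-stage stochastic program (SP), a decision $x$ is fixed before a random
vector $\xi$ is observed, and a correction $y$ is chosen afterwards. The
problem reads
\begin{equation}\label{eq:sp}
f^*\coloneqq\min_{x\in X}\; f(x),\qquad
f(x)\coloneqq f_1(x)+\E_\mu[f_2(x,\xi)],
\end{equation}
where $X\subseteq\re^n$, the law $\mu$ of $\xi$ is supported on
$S\subseteq\re^{n_0}$, and the {\it recourse function} is
\[
f_2(x,\xi)\coloneqq\min\{F(x,y,\xi): y\in Y(x,\xi)\}.
\]
We work in the following polynomial setting.

\begin{ass}\label{as:1}
The function $f_1$ is continuous and $F$ is a polynomial. The sets $S$, $X$ and
$Y(x,\xi)$ are given by tuples of polynomial inequalities $g_0(\xi)\ge0$,
$g_1(x)\ge0$ and $g_2(x,y,\xi)\ge0$, which together define a compact set.
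Moreover, $Y(x,\xi)\neq\emptyset$ on $X\times S$.
\end{ass}

For convex recourse, lower bounds on $f^*$ come from cutting planes \cite{BL}.
For nonconvex recourse, decomposition methods such as \cite{LC} compute
stationary points. To certify the quality of such points, Zhong, Cui and Nie
\cite{ZCN} proposed the following method. Choose a probability measure
$\lambda$ on $X$, put $\nu=\lambda\times\mu$, and solve
\begin{equation}\label{eq:L}
\left\{\begin{array}{cl}
\max\limits_{p\in\re[x,\xi]_d}&\int p\dd\nu\\
\st& p\le f_2\ \mbox{ on } X\times S,
\end{array}\right.
\end{equation}
or, with $d=2k$, its sum-of-squares (SOS) relaxation
\begin{equation}\label{eq:SOS}
\left\{\begin{array}{cl}
\max\limits_{p\in\re[x,\xi]_{2k}}&\int p\dd\nu\\
\st& F-p\in\qmod{g_0,g_1,g_2}_{2k}.
\end{array}\right.
\end{equation}
With an optimal $p$, solve the surrogate problem
\begin{equation}\label{eq:sur}
\tilde f_d\coloneqq\min_{x\in X}\; f_1(x)+\E_\mu[p(x,\xi)].
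\end{equation}
Then $\tilde f_d\le f^*$. Uniform measures are the suggested choice on boxes,
simplices and balls.

For continuous recourse and an archimedean quadratic module, the optimal
polynomials converge to $f_2$ in $\mc{L}^1(\nu)$ \cite[Theorem~4.1]{ZCN}. The
introduction of \cite{ZCN} infers that the surrogate values converge to $f^*$,
although no theorem there states this. The inference is not automatic, because
a narrow well hardly changes an integral but can determine a minimum. On the
other hand, the polynomials are optimal, and one might expect optimality to
rule out such wells.

This paper decides whether $\tilde f_d\to f^*$, and measures how large the gap
can be, for the following well-behaved class.

\begin{ass}\label{as:2}
The set $X$ is convex with nonempty interior, $\lambda$ is uniform on $X$, and
$f_2$ is Lipschitz on $X\times S$. Either $\mu$ has a bounded density, or there
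is no random vector ($n_0=0$).
\end{ass}

The case $n_0=0$ covers finitely many scenarios that are approximated one at a
time, as in \cite[Section~2.2]{ZCN}. Put
\[
\gamma_n\coloneqq\max\{-1,\,2n-4\}.
\]
Our results are as follows.
\begin{itemize}
\item[(a)] For a newsvendor problem on the simplex, $f^*-\tilde f_d$ has exact
order $d^{\gamma_n}$. The bounds do not converge to $f^*$ for $n=2$, and they
tend to $-\infty$ for $n\ge3$. This holds for every optimal solution of
\eqref{eq:L}, and of \eqref{eq:SOS} with a suitable description of the second
stage (Theorems~\ref{thm:news} and~\ref{thm:sos}).
\item[(b)] Under Assumptions~\ref{as:1} and~\ref{as:2}, the gap for
\eqref{eq:L} is $O(d^{-1/2})$ if $n=1$ and $O(d^{2n-3})$ if $n\ge2$. It is
$O(d^{\gamma_n})$ for all but an arbitrarily small fraction of the dilations of
$X$, and this exponent is optimal (Theorem~\ref{thm:upper}). In particular,
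$n=1$ is the only dimension in which convergence always holds.
\item[(c)] Algorithm~3.1 of \cite{ZCN} updates $\nu$ by adding point masses at
previous solutions. We give a problem on which, for $d$ divisible by four, all
bounds from the first $d^{1/10}$ rounds are below $-cd^2$
(Theorem~\ref{thm:adapt}).
\end{itemize}

Problem \eqref{eq:L} goes back to Lasserre \cite{Las}, who proved $\mc{L}^1$
convergence, and almost uniform convergence of the running maxima. Rates for
the integral objective of such hierarchies appear in \cite{STL,ZOK}. These
results do not control the minimum in \eqref{eq:sur}. The known Gibbs overshoot
in volume computation is caused by a jump (see \cite{HL}), whereas our recourse
functions are Lipschitz and the wells form far from the kink. For two-sided
$\mc{L}^1$ approximation on an interval, Nakatsukasa and Townsend \cite{NT}
showed that the error can be concentrated near the singularities. The closest
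analogue of our result is the Pinsky phenomenon, in which a Fourier expansion
diverges away from the singular set \cite{PST}; see also \cite{XKLW} for Jacobi
expansions. Those results concern linear projections, while the solution of
\eqref{eq:L} is nonlinear in $f_2$. We know of no earlier divergence result or
uniform rate for it in this setting.

After the preliminaries, Section~\ref{sec:uni} solves a univariate extremal
problem. Section~\ref{sec:div} derives the counterexamples, and
Section~\ref{sec:up} proves the upper bounds. Section~\ref{sec:adapt} treats
reweighting, and Section~\ref{sec:con} lists what remains open.

\section*{Notation and Preliminaries}

We write $\re[x]_d$ and $\Sigma[x]_d$ for the polynomials and the SOS
polynomials of degree at most $d$. The truncated quadratic module
$\qmod{h}_{2k}$ consists of the sums $\sigma_0+\sum_i\sigma_ih_i$ with SOS
$\sigma_i$ and all terms of degree at most $2k$. The unit ball of $\re^n$ is
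$B^n$, and $\|\cdot\|_X$ is the supremum norm on $X$. Positive constants $c,C$
may change from line to line and do not depend on $d$, which is always assumed
to be large. The relation $a\asymp b$ means $cb\le a\le Cb$.

For a feasible $p$ of \eqref{eq:L}, put
\[
P(x)\coloneqq\E_\mu[p(x,\xi)],\qquad
\Delta(x)\coloneqq\E_\mu[f_2(x,\xi)]-P(x)\ge0.
\]
If $\nu$ has a density, then \eqref{eq:L} has an optimal solution, since
$\int|p|\dd\nu$ is a norm on $\re[x,\xi]_d$. Every minimizer $\tilde x_d$ of
\eqref{eq:sur} satisfies
\begin{equation}\label{eq:gap}
\tilde f_d\le f^*\le f(\tilde x_d)\le\tilde f_d+\|\Delta\|_X.
\end{equation}
On a convex body $X$, every $D\in\re[x]_d$ satisfies the Markov and Bernstein
inequalities \cite{Wil,KR}
\begin{equation}\label{eq:BM}
\|\nabla D(x)\|\le
C\min\{d^2,\ d\operatorname{dist}(x,\partial X)^{-1/2}\}\,\|D\|_X.
\end{equation}
Let $T_l$ be the Chebyshev polynomial. For odd $l$, the polynomial
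$\chi_l(u)\coloneqq T_l(u)/(lu)$ satisfies, on $[-1,1]$,
\begin{equation}\label{eq:chi}
|\chi_l(0)|=1,\qquad |\chi_l(u)|\le\min\{1,1/|lu|\},\qquad
|\chi_l(u)|\ge\tfrac12\ \mbox{ if } |u|\le1/l.
\end{equation}

Fix $\alpha,\beta\ge-1/2$ and $\tau\in(0,1)$. Define $\theta\in(0,\pi)$ by
$\cos\theta=1-2\tau$, and put $\kappa=1/\sin\theta$. Let $\pi_m^{\alpha,\beta}$
be the orthonormal polynomials for the weight $w(t)=t^\alpha(1-t)^\beta$ on
$[0,1]$, taken positive at $0$, and let
$K_m^{\alpha,\beta}(t,u)=\sum_{j\le m}\pi_j^{\alpha,\beta}(t)
\pi_j^{\alpha,\beta}(u)$. We use three classical facts
\cite[Theorems~8.21.8 and~7.32.2, and (4.5.3)]{Sz}:
\begin{align}
\pi_m^{\alpha,\beta}(\tau)&=c_\tau\cos\Big(\frac{(2m+\alpha+\beta+1)\theta}{2}
-\frac{(2\alpha+1)\pi}{4}\Big)+O(1/m),\quad c_\tau>0,\label{eq:J1}\\
\pi_m^{\alpha,\beta}(t)^2&\le
C(t+m^{-2})^{-\alpha-1/2}(1-t+m^{-2})^{-\beta-1/2},\label{eq:J2}\\
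K_m^{\alpha,\beta}(0,t)&=c_m\,\pi_m^{\alpha+1,\beta}(t),\qquad
c_m\asymp m^{\alpha+1/2}.\label{eq:J3}
\end{align}
In addition, $K_m^{\alpha,\beta}(t,t)\asymp m$ on compact subsets of $(0,1)$,
and
\begin{equation}\label{eq:J4}
\frac{K_m^{\alpha,\beta}(\tau+z/(2m),\tau)}{K_m^{\alpha,\beta}(\tau,\tau)}
\longrightarrow\frac{\sin\kappa z}{\kappa z}
\end{equation}
locally uniformly in $z\in\re$ \cite[Theorems~1.1 and~2.1]{Lub}.

The {\it index} of a quadrature rule on $[0,1]$ counts interior nodes twice and
endpoint nodes once. By the Markov--Krein theorem \cite[Chapter~II]{KS}, there
is a rule with positive weights that is exact for $w$ in degree $d$, has $\tau$
as a node, and has index $d+1$ or $d+2$. We call such a rule {\it canonical}.

\section{Best Lower Approximations of a Piecewise Linear Function}
\label{sec:uni}

The effect that we study is already visible in degree four.

\begin{example}\label{ex:toy}
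Let $\lambda$ be uniform on $B^n$. Then $x=(x_1,(1-x_1^2)^{1/2}v)$, where $v$
is uniform on $B^{n-1}$ and independent of $x_1$. Odd monomials in $v$ have
mean zero, so the conditional mean of any $P\in\re[x]_d$ given $x_1$ lies in
$\re[x_1]_d$.

Take $n=8$, $f_1=0$ and $f_2=|x_1|$. The second and fourth moments of $x_1$ are
$1/10$ and $1/40$. The rule with weight $1/20$ at $\pm1$ and $9/10$ at $0$ is
exact in degree two. The minorant $x_1^2$ touches $|x_1|$ at these nodes, so it
is optimal for $d=2$. The rule with weight $1/5$ at $\pm1/2$ and $3/5$ at $0$
is exact in degree four, and
\[
|u|-(3u^2-4u^4)=|u|(1+|u|)(1-2|u|)^2.
\]
So $3x_1^2-4x_1^4$ is optimal for $d=4$. Raising the degree doubles the
integral, but it lowers the bound from $f^*=0$ to $-1$. The new surrogate
minimizers are global maximizers of $f$.
\end{example}

To follow this effect for large $d$, we study
\begin{equation}\label{eq:U}
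\max\Big\{\int_0^1\varphi\, w\dd t:\ \varphi\in\re[t]_d,\
\varphi(t)\le|t-\tau|\mbox{ on }[0,1]\Big\}.
\end{equation}
Put $\psi_d=(d+\alpha+\beta+2)\theta/2-(2\alpha+1)\pi/4$. An infinite set
$\mc{D}$ of degrees is {\it nonresonant} if
$\inf_{d\in\mc{D}}|\sin2\psi_d|>0$. Equivalently, both $\sin\psi_d$ and
$\cos\psi_d$ stay away from zero. In the rest of this section, $d$ is a large
element of such a set.

\subsection{An explicit solution}

Fix a canonical rule. Let $a,b\in\{0,1\}$ indicate whether $0$ and $1$ are
nodes, and let $m$ be the number of interior nodes other than $\tau$.
Abbreviate $K=K_m^{\alpha+a,\beta+b}$.

\begin{lemma}\label{lem:quad}
We have $2m+a+b=d$. The polynomial
\begin{equation}\label{eq:Om}
\Omega(t)\coloneqq\frac{t^a(1-t)^b}{\tau^a(1-\tau)^b}
\Big(\frac{K(t,\tau)}{K(\tau,\tau)}\Big)^2
\end{equation}
has degree $d$, and its zeros are exactly the nodes other than $\tau$.
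\end{lemma}

\begin{proof}
Let $U$ be the monic polynomial whose zeros are the $m$ interior nodes other
than $\tau$. Orthogonality will refer to the weight $t^a(1-t)^bw$. Suppose the
index $2m+2+a+b$ equals $d+1$. By exactness, $(t-\tau)U$ is orthogonal to
$\re[t]_m$, so $\pi_{m+1}^{\alpha+a,\beta+b}(\tau)=0$. Then \eqref{eq:J1} gives
$\cos(\psi_d-a\pi/2)=O(1/d)$, contradicting nonresonance. Hence the index is
$d+2$. By exactness again, $U$ is orthogonal to all polynomials in $\re[t]_m$
that vanish at $\tau$. Thus $U$ is a multiple of $K(\cdot,\tau)$.
\end{proof}

Certifying one-sided approximations by quadrature is classical \cite{BD}; see
\cite{BQM} for step functions. To obtain the error at each point, we use the
Laplace transform construction of Holt and Vaaler \cite{HV}, adapted to
polynomials.

Write $\Omega(\tau+z)=\prod_{i=1}^d(1-z/u_i)$. Let $\eta_1,\ldots,\eta_d$ be
independent standard exponential variables, and let $g$ be the density of
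$\sum_i\eta_i/u_i$. Then
\begin{equation}\label{eq:lap}
\frac1{\Omega(\tau+z)}=\int_\re e^{zs}g(s)\dd s
\end{equation}
in a strip around the imaginary axis.

\begin{prop}\label{prop:expl}
Problem \eqref{eq:U} has a unique solution $\varphi_d$. Its error
$\Delta_d(t)\coloneqq|t-\tau|-\varphi_d(t)$ vanishes at all nodes of the rule,
and for real $z\ne0$,
\begin{equation}\label{eq:err}
\Delta_d(\tau+z)=2\,\Omega(\tau+z)\int_0^\infty e^{-v}g(-v/z)\dd v.
\end{equation}
\end{prop}

\begin{proof}
Split the partial fractions of $1/\Omega(\tau+z)$ as $G_+(z)+G_-(z)$, where
$G_+$ has the positive poles and $G_-$ has the negative poles. Inverting
\eqref{eq:lap} term by term gives
\[
G_+(z)=\int_0^\infty e^{zs}g(s)\dd s\quad(z\le0),\qquad
G_-(z)=\int_{-\infty}^0e^{zs}g(s)\dd s\quad(z\ge0).
\]
The function $r(z)=\Omega(\tau+z)(G_+(z)-G_-(z))$ is a polynomial of degree at
most $d-1$, and $1\pm r(z)=2\Omega(\tau+z)G_\pm(z)$. Define
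$\varphi_d(\tau+z)=zr(z)$. Its error is $z(1-r(z))$ for $z>0$ and $|z|(1+r(z))$
for $z<0$. The substitution $s=-v/z$ gives \eqref{eq:err} in both cases.

By \eqref{eq:err}, $\varphi_d$ is feasible and touches $|t-\tau|$ at every
node. Since the rule is positive and exact, $\varphi_d$ is optimal. Any other
optimal $\varphi$ must also touch at every node, and it is tangent at the
interior nodes other than $\tau$. So $\varphi-\varphi_d$ has
$2m+a+b+1=d+1$ zeros with multiplicity, and it vanishes identically.
\end{proof}

\subsection{The size of the error}

\begin{theorem}\label{thm:uni}
For $t\in[0,1]$,
\begin{equation}\label{eq:pt}
\Delta_d(t)\le Cd^{-1}
+Cd^{-3}(t+d^{-2})^{-\alpha-1/2}(1-t+d^{-2})^{-\beta-1/2}.
\end{equation}
Moreover, $\|\Delta_d\|_{[0,\tau]}\asymp d^{\max\{-1,\,2\alpha-2\}}$.
\end{theorem}

\begin{proof}
We first find the limit of the densities $g_d(s)\coloneqq d\cdot g(sd)$. There
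are only four pairs $(a,b)$, so \eqref{eq:J4} gives
\[
\Omega(\tau+z/d)\to(\sin\kappa z/\kappa z)^2
\]
locally uniformly on $\re$. Since $\Omega$ has only real zeros,
$|\Omega(\tau+z/d)|\ge|\Omega(\tau+\operatorname{Re}z/d)|\ge c$ on the strip
$|\operatorname{Re}z|<1/\kappa$. By Vitali's theorem, the reciprocals converge
throughout this strip. In particular,
\[
1/\Omega(\tau+iy/d)\to(\kappa y/\sinh\kappa y)^2\qquad(y\in\re).
\]
The limit in \eqref{eq:J4} changes sign, so $\Omega$ has a double zero within
distance $C/d$ of $\tau$. Every factor $1-iy/(du_j)$ has modulus at least one.
Therefore $|\Omega(\tau+iy/d)|\ge1+y^2/C^2$. By Fourier inversion in
\eqref{eq:lap} and dominated convergence, $g_d$ converges uniformly to a
bounded continuous function $g_\infty\ge0$, with
\[
g_\infty(0)=\frac1{2\pi}\int_\re\Big(\frac{\kappa y}{\sinh\kappa y}\Big)^2\dd y>0.
\]
The integral in \eqref{eq:err} equals
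$d^{-1}\int_0^\infty e^{-v}g_d(-v/(zd))\dd v$. Consequently,
\begin{equation}\label{eq:three}
\Delta_d\le\frac{C\Omega}d\ \mbox{ on }[0,1],\qquad
\Delta_d\ge\frac{c\,\Omega}d\ \mbox{ on }[0,\tau/2],\qquad
\Delta_d\Big(\tau-\frac1{\kappa d}\Big)\ge\frac cd.
\end{equation}

On $[\tau/2,(1+\tau)/2]$ we have $\Omega\le C$, because
$K(t,\tau)^2\le K(t,t)K(\tau,\tau)$. Outside this interval, the
Christoffel--Darboux formula and \eqref{eq:J1} give
\[
|K(t,\tau)|\le C\big(|\pi_m^{\alpha+a,\beta+b}(t)|
+|\pi_{m+1}^{\alpha+a,\beta+b}(t)|\big).
\]
Insert \eqref{eq:J2} and $K(\tau,\tau)\asymp d$ into \eqref{eq:Om}. The factor
$t^a(1-t)^b$ absorbs the shifts in the exponents. This proves \eqref{eq:pt},
and hence the upper bound on $[0,\tau]$.

For the lower bound, \eqref{eq:J3}, \eqref{eq:J1} and nonresonance give
\[
|K(0,\tau)|\asymp d^{\alpha+a+1/2}
\big|\cos(\psi_d-(a+1)\pi/2)+O(1/d)\big|\asymp d^{\alpha+a+1/2}.
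\]
If $a=0$, then $\Omega(0)\asymp d^{2\alpha-1}$. If $a=1$, then
$\Omega'(0)\asymp d^{2\alpha+1}$, and we apply Markov's inequality on
$[0,\tau/2]$. In both cases $\|\Omega\|_{[0,\tau/2]}\ge cd^{2\alpha-1}$. The
last two estimates in \eqref{eq:three} finish the proof.
\end{proof}

\section{Divergence of the Surrogate Bounds}\label{sec:div}

\subsection{A newsvendor problem}

A buyer orders $x_i$ units from supplier $i$ to meet a demand of $3/4$. Surplus
and shortage have random unit costs $1+\xi$ and $1-\xi$. Put
\[
t(x)=x_1+\cdots+x_n,\qquad z=t(x)-\tfrac34,\qquad X=\{x\ge0: t(x)\le1\}.
\]
Let $\lambda$ be uniform on $X$, let $\mu$ be uniform on $S=[-1,1]$, and let
$f_1(x)=c_0\,t(x)$ with $c_0\in[0,1]$. The second stage is the linear program
\begin{equation}\label{eq:news}
\left\{\begin{array}{rl}
f_2(x,\xi)=\min\limits_{y\in\re}&(1+\xi)y+(1-\xi)(y-z)\\
\st&0\le y\le\frac14,\quad0\le y-z\le\frac34.
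\end{array}\right.
\end{equation}
Its solution is $y=\max\{z,0\}$, so $f_2=|z|+\xi z$. Assumptions~\ref{as:1}
and~\ref{as:2} hold, $\nu$ is uniform on $X\times S$, and $f^*=3c_0/4$.

\begin{theorem}\label{thm:news}
For this problem and any choice of optimal solutions of \eqref{eq:L}, the
following hold as $d\to\infty$.

\noindent(a) If $c_0=1$, then $f^*-\tilde f_d\asymp d^{\gamma_n}$ for every
$n\ge1$.

\noindent(b) If $n\ge3$, then $-\tilde f_d\asymp d^{2n-4}$ and
$\tilde x_d\to0$. For $c_0=0$, the origin is the unique global maximizer of $f$
on $X$.
\end{theorem}

\begin{proof}
Take $\alpha=n-1$, $\beta=0$ and $\tau=3/4$. Then $\theta=2\pi/3$, and
$2\psi_d$ is an odd multiple of $\pi/6$. So $|\sin2\psi_d|\ge1/2$ for all $d$.

Under $\lambda$ we have $x=tv$, where $t$ has density $nt^{n-1}$ and $v$ is an
independent uniform point of the facet $\{v\in X:t(v)=1\}$. Let $p$ be feasible
for \eqref{eq:L}. For each $v$, the polynomial $t\mapsto P(tv)$ is feasible for
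\eqref{eq:U}. By Proposition~\ref{prop:expl},
\[
\int p\dd\nu\le n\int_0^1\varphi_d(t)\,t^{n-1}\dd t,
\]
and equality forces $P(x)=\varphi_d(t(x))$. The feasible polynomial
\begin{equation}\label{eq:pc}
p^\circ(x,\xi)\coloneqq\varphi_d(t(x))+\xi z
\end{equation}
attains equality. Hence every optimal solution gives the surrogate objective
$f(x)-\Delta_d(t(x))$. Since $f\le f^*+\frac34(1-c_0)$ where $t(x)\le\tau$,
\[
\|\Delta_d\|_{[0,\tau]}-\tfrac34(1-c_0)\le f^*-\tilde f_d
\le\|\Delta_d\|_{[0,1]}.
\]
Both norms have order $d^{\gamma_n}$ by Theorem~\ref{thm:uni}. This proves the
two rates.

By \eqref{eq:pt}, the surrogate objectives are uniformly bounded below on
$\{t(x)\ge\delta\}$ for each $\delta>0$. Since $\tilde f_d\to-\infty$ for
$n\ge3$, we get $\tilde x_d\to0$. Finally, $f=|t(x)-3/4|$ when $c_0=0$.
\end{proof}

The demand can be random instead. Let $f_2=|t(x)-\xi|$, where $\xi$ takes
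finitely many values including $3/4$, and approximate each scenario separately.
The errors of the scenarios are nonnegative and cannot cancel, so the bounds
again tend to $-\infty$ for $n\ge3$.

\subsection{Moment-SOS relaxations}

The relaxation \eqref{eq:SOS} depends on how the constraints are written. Put
$y_1=y$ and $y_2=y-z$, and take
\begin{equation}\label{eq:g2}
g_2=\big(y_1(\tfrac14-y_1),\ y_2(\tfrac34-y_2),\ y_1y_2,\ -y_1y_2\big).
\end{equation}
The first two entries describe the feasible set of \eqref{eq:news}. The last
two forbid a simultaneous surplus and shortage, which does not change $f_2$.
Any descriptions of $X$ and $S$ may be used. Redundant constraints may be
added, for instance to make the quadratic module archimedean.

\begin{theorem}\label{thm:sos}
With \eqref{eq:g2} and large $k$, problem \eqref{eq:SOS} is solvable, and each
of its optimal solutions is optimal for \eqref{eq:L} with $d=2k$. Hence
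Theorem~\ref{thm:news} also holds for the SOS relaxations.
\end{theorem}

\begin{proof}
It suffices to show that \eqref{eq:pc} is feasible for \eqref{eq:SOS}. Write
$\varphi_d(\tau+z)=zr(z)$. Since $z=y_1-y_2$,
\begin{align*}
F-p^\circ&=y_1+y_2-(y_1-y_2)\,r(y_1-y_2)\\
&=y_1(1-r(y_1))+y_2(1+r(-y_2))+y_1y_2H(y_1,y_2),
\end{align*}
where $\deg H\le2k-2$. The polynomial $1-r$ has degree at most $2k-1$ and is
nonnegative on $[0,1/4]$. By the Markov--Luk\'acs theorem
\cite[Theorem~1.21.1]{Sz},
\[
1-r(u)=u\,\sigma_0(u)+(\tfrac14-u)\,\sigma_1(u),\qquad
\sigma_0,\sigma_1\in\Sigma[u]_{2k-2}.
\]
So the first summand lies in $\qmod{g_2}_{2k}$. The second is treated in the
same way on $[0,3/4]$. The third also lies in $\qmod{g_2}_{2k}$, because $H$ is
a difference of two SOS polynomials of degree at most $2k-2$.
\end{proof}

\subsection{Other sets and measures}

The divergence does not require a vertex. Nor does it disappear if the measure
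puts more weight near the boundary.

\begin{corollary}
Let $X=B^n$, and use any optimal solutions of \eqref{eq:L}.

\noindent(a) If $\lambda$ is uniform, $f_1=x_1$ and $f_2=|x_1|$, then
$f^*-\tilde f_d\ge cd^{n-3}$ for all large even $d$.

\noindent(b) Let $\lambda$ have density proportional to $(1-\|x\|^2)^\beta$,
with $\beta\ge-1/2$. If $f_1=\|x\|^2$ and $f_2=|\,\|x\|^2-3/4\,|$, then
$f^*-\tilde f_d\ge cd^{n-4}$ for infinitely many even $d$.
\end{corollary}

\begin{proof}
In (a), take $t=(1+x_1)/2$, $\alpha=\beta=(n-1)/2$ and $\tau=1/2$. Then
$|\sin2\psi_d|=1$ for even $d$. In (b), take $t=\|x\|^2$, $\alpha=n/2-1$ and
$\tau=3/4$. Then $|\sin2\psi_j|\ge1/2$ for at least one of any two consecutive
integers $j$, and we take $d=2j$ for such $j$.

The conditional mean of $P\in\re[x]_d$ given $t$ is a polynomial of degree at
most $d$ in (a), and at most $d/2$ in (b). Every polynomial in $t$ of that
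degree lies in $\re[x]_d$. So the conditional mean of an optimal $P$ is
$2\varphi_d$ in (a) and $\varphi_{d/2}$ in (b). The minimum of $f_1+P$ is at
most the minimum of its conditional mean. Since $f=f^*$ where $t\le\tau$,
Theorem~\ref{thm:uni} gives both bounds.
\end{proof}

\section{Upper Bounds for Lipschitz Recourse}\label{sec:up}

In this section Assumptions~\ref{as:1} and~\ref{as:2} hold, and coordinates are
chosen so that $0$ is interior to $X$. The function $f_2$ is semialgebraic by
the Tarski--Seidenberg theorem.

The $\mc{L}^1$ error in \eqref{eq:L} turns out to be $O(d^{-2})$. Comparing the
$\mc{L}^1$ and supremum norms of polynomials costs a factor $d^{2n}$, which
does not give convergence even for $n=1$. We do better by showing that an
optimal polynomial places little of its error near $\partial X$.

\subsection{Two approximation lemmas}

The first lemma is a one-sided Jackson estimate. Its proof follows the method
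of averaged moduli of smoothness \cite{SP}.

\begin{lemma}\label{lem:jack}
Let $B\subseteq\re^N$ be compact and semialgebraic, and let $g:B\to\re$ be
semialgebraic.

\noindent(a) If $|g|\le M$, there is a polynomial $q\le g$ on $B$ of degree at
most $d$ with $\int_B(g-q)\le CM/d$. The constant $C$ is uniform when $g$
ranges over a semialgebraic family.

\noindent(b) If $g$ is Lipschitz, there is such a $q$ with
$\|g-q\|_B\le C/d$ and $\int_B(g-q)\le C/d^2$.
\end{lemma}

\begin{proof}
Rescale so that $B\subseteq[-1/4,1/4]^N$, and put $W=[-1/2,1/2]^N$. In (a),
extend $g$ by zero. In (b), multiply its McShane extension by a piecewise
linear cutoff. This gives a Lipschitz semialgebraic extension supported in $W$.

Let $\phi$ be semialgebraic with $|\phi|\le M$, and let $\osc_\phi(v,r)$ be its
oscillation on the open ball of radius $r$ about $v$. This ball meets the
boundary of $\{\phi>s\}$ for a set of $s\in[-M,M]$ of measure at least
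$\osc_\phi(v,r)$. Each such boundary lies in an algebraic hypersurface of
bounded degree. By \cite{Won}, the $r$-neighborhood of such a hypersurface has
volume at most $Cr$ in $W$. Integration over $s$ gives
\begin{equation}\label{eq:osc}
\int_W\osc_\phi(v,r)\dd v\le CMr,
\end{equation}
uniformly over semialgebraic families.

Let $J(u)$ be the multiple of $\prod_i\chi_l(u_i)^4$ with integral one over
$[-1,1]^N$, where $l\asymp d$ is odd and $4Nl\le d$. By \eqref{eq:chi},
$\int_{[-1,1]^N}\|u\|^2J\le Cd^{-2}$, and $J(u)\ge cd^N$ for $\|u\|\le1/d$. Put
$\mc{J}\phi(z)=\int_WJ(z-v)\phi(v)\dd v$. This is a polynomial of degree at
most $d$. On $B$ we have $\mc{J}g(z)=\int_{[-1,1]^N}J(u)g(z-u)\dd u$.

In (a), put $j=0$ and $O=\osc_g$. In (b), put $j=1$ and
$O=\sum_i\osc_{\partial_ig}$, where $\partial_ig$ is set to zero wherever it
does not exist, and let $M$ be the Lipschitz constant. Define
\[
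R(v)=\int_{[-1,1]^N}J(u)\,\|u\|^j\,O(v,\|u\|+2/d)\dd u.
\]
Then $R\le CMd^{-j}$, and \eqref{eq:osc} gives $\int_WR\le CMd^{-j-1}$. For
$z\in B$ and $\|v-z\|\le1/d$, we have $|\mc{J}g(z)-g(z)|\le R(v)$. In (b), this
follows from the evenness of $J$ and the estimate
\[
|g(z+u)+g(z-u)-2g(z)|\le2\|u\|\,O(v,\|u\|+2/d).
\]
Averaging over $v$ gives $|\mc{J}g-g|\le C_1\mc{J}R$ on $B$. So
$q=\mc{J}g-C_1\mc{J}R$ satisfies $0\le g-q\le2C_1\mc{J}R$, which proves both
parts.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $p$ be feasible for \eqref{eq:L}, and put
$m(h)=\int_{X\setminus(1-h)X}\Delta\dd x$. Then
\[
\|\Delta\|_X\le Cd^{-1}+Cd^n\sup_{d^{-2}\le h\le1}h^{-n/2}m(h).
\]
\end{lemma}

\begin{proof}
Take $q$ from Lemma~\ref{lem:jack}(b) for $f_2$, and put $D=\E_\mu[q]-P$. For
some $\eta\le C/d$, we have $-\eta\le D\le\Delta\le D+\eta$ on $X$. Let
$M=D(\bar x)$ be the maximum of $D$ on $X$. We may assume $M>\eta$, so that
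$M=\|D\|_X$.

Let $\omega$ be the gauge of $X$, which is Lipschitz and satisfies
$\operatorname{dist}(v,\partial X)\ge c(1-\omega(v))$ on $X$. For a small
constant $c_1$, put
\[
s=1-\omega(\bar x),\quad h=\max\{s,d^{-2}\},\quad
\varsigma=c_1\sqrt h/d\le c_1h,\quad
A=(1-\varsigma)\bar x+\varsigma X.
\]
Then $A$ is convex, $\bar x\in A\subseteq X$, and $|1-\omega(v)-s|\le h/2$ on
$A$. By \eqref{eq:BM}, $\|\nabla D\|\le CMd/\sqrt h$ on $A$; use the second
bound there if $s\ge d^{-2}$, and the first otherwise. Hence $D\ge M/2$ on $A$
when $c_1$ is small. With $h'=\min\{2h,1\}$, the set $A$ lies in
$X\setminus(1-h')X$ up to a null set. Therefore
$m(h')\ge\frac12M\varsigma^n\operatorname{vol}(X)$, which gives the claim.
\end{proof}

\subsection{The worst-case rate}

For $\rho\in[1/2,1]$, the {\it dilated problem} is obtained by replacing $X$
with $\rho X$, and $\lambda$ with the uniform measure on $\rho X$.

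\begin{theorem}\label{thm:upper}
(a) Every optimal solution of \eqref{eq:L} satisfies
\[
\|\Delta\|_X\le\begin{cases}Cd^{-1/2}&\mbox{if } n=1,\\
Cd^{2n-3}&\mbox{if } n\ge2.\end{cases}
\]

\noindent(b) For each large $d$ and each $\delta\in(0,1)$, there is a subset of
$[1/2,1]$ of measure at most $\delta$ such that, for all $\rho\in[1/2,1]$
outside it, every optimal solution of the dilated problem satisfies
\[
\|\Delta\|_{\rho X}\le C\delta^{-1}d^{\gamma_n}.
\]
Here $C$ does not depend on $d$, $\delta$ or $\rho$. By \eqref{eq:gap}, the
same bounds hold for $f^*-\tilde f_d$ and $f(\tilde x_d)-f^*$ in the respective
problems.
\end{theorem}

\begin{proof}
For $0\le\rho\le1$, define
\[
\varepsilon(\rho)=\min\Big\{\int_{\rho X}\E_\mu[f_2-p]\dd x:\
p\in\re[x,\xi]_d,\ p\le f_2\mbox{ on }\rho X\times S\Big\}.
\]
Lemma~\ref{lem:jack}(b) gives $\varepsilon(1)\le Cd^{-2}$. An optimal
polynomial for $\rho$ remains feasible for every $\rho'<\rho$. So
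$\varepsilon$ is nondecreasing, and the error of that polynomial satisfies
\begin{equation}\label{eq:key}
\int_{\rho X\setminus\rho'X}\Delta\dd x\le\varepsilon(\rho)-\varepsilon(\rho').
\end{equation}

(a) For $0<h\le1/2$, the functions $G_h(x,\xi)=f_2(x,\xi)-f_2((1-h)x,\xi)$ form
a semialgebraic family, and $|G_h|\le Ch$. Let $q_h\le G_h$ be given by
Lemma~\ref{lem:jack}(a), and let $p_h$ attain $\varepsilon(1-h)$. Then
$p_h((1-h)x,\xi)+q_h(x,\xi)$ is feasible for \eqref{eq:L}. Hence
\[
\varepsilon(1)\le(1-h)^{-n}\varepsilon(1-h)+Ch/d.
\]
With \eqref{eq:key} and $m(h)\le\varepsilon(1)$, this gives
\[
m(h)\le C\min\{h/d,\ d^{-2}\}\qquad(0<h\le1).
\]
For $n=1$, it follows that $h^{-1/2}m(h)\le Cd^{-3/2}$. For $n\ge2$ and
$h\ge d^{-2}$, it follows that $h^{-n/2}m(h)\le Cd^{n-3}$. Now apply
Lemma~\ref{lem:layer}.

(b) Call $\rho$ exceptional if, for some $\rho'\in[0,\rho)$,
\[
\varepsilon(\rho)-\varepsilon(\rho')>5\delta^{-1}\varepsilon(1)(\rho-\rho').
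\]
By monotonicity, any disjoint family of such intervals $[\rho',\rho]$ has total
length at most $\delta/5$. By the Vitali covering lemma, the exceptional values
lie in a set of measure at most $\delta$. For every other $\rho$,
\eqref{eq:key} gives $m(h)\le C\delta^{-1}hd^{-2}$ in the dilated problem. The
constants in Lemma~\ref{lem:layer} are uniform for $\rho\in[1/2,1]$. Thus
\[
\|\Delta\|_{\rho X}\le Cd^{-1}
+C\delta^{-1}d^{n-2}\sup_{d^{-2}\le h\le1}h^{1-n/2}
\le C\delta^{-1}d^{\gamma_n}.\qedhere
\]
\end{proof}

\begin{corollary}
(a) The bounds from \eqref{eq:L} converge to $f^*$ for every problem satisfying
Assumptions~\ref{as:1} and~\ref{as:2} if and only if $n=1$.

\noindent(b) If $f_2(\rho x,\xi)=\rho f_2(x,\xi)$ for $0<\rho\le1$, then
$\|\Delta\|_X\le Cd^{\gamma_n}$ for $X$ itself.

\noindent(c) For every $n$, the exponent $\gamma_n$ in
Theorem~\ref{thm:upper}(b) is optimal.
\end{corollary}

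\begin{proof}
Part (a) combines Theorems~\ref{thm:upper}(a) and~\ref{thm:news}(a). In (b),
the map $p\mapsto\rho\,p(x/\rho,\xi)$ identifies \eqref{eq:L} with the dilated
problem and multiplies the error by $\rho$. So one nonexceptional $\rho$ for
$\delta=1/4$ suffices. For (c), take the newsvendor problem with $c_0=1$, and
move the origin to an interior point with $t(x)=3/4$. Then $f_2$ is homogeneous
and $f_1$ is affine. Dilation multiplies the gap by $\rho$, so the gap has
order $d^{\gamma_n}$ for every $\rho\in[1/2,1]$.
\end{proof}

\section{Adaptive Reweighting}\label{sec:adapt}

After each round, Algorithm~3.1 of \cite{ZCN} mixes the current measure with a
point mass at the surrogate minimizer. It also imposes a lower bound on $P$ at
that point. When $f_2$ does not depend on $\xi$, every round therefore solves a
problem of the form
\begin{equation}\label{eq:A}
\left\{\begin{array}{cl}
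\max\limits_{P\in\re[x]_d}&
\omega_0\int P\dd\lambda+\sum_{v\in Z}\omega_vP(v)\\[2pt]
\st&P\le f_2\mbox{ on }X,\quad P(v)\ge b_v\ \ (v\in Z),
\end{array}\right.
\end{equation}
where $Z\subseteq X$ is the set of earlier minimizers and $\omega_0>0$. We
allow arbitrary points, weights and bounds $b_v$.

Throughout this section, $d$ is divisible by four, $\lambda$ is uniform, and
\begin{equation}\label{eq:inst}
X=B^5\times[-1,1]^N,\qquad f_1=0,\qquad f_2=|x_1|.
\end{equation}
We write $x=(x',x'')$ for the two factors. The density of $x_1$ is proportional
to $(1-u^2)^2$. With $\alpha=\beta=2$ and $\tau=1/2$, put
\[
P^\circ(u)=2\varphi_d\big(\tfrac{1+u}2\big),\qquad
\Delta^\circ(u)=|u|-P^\circ(u).
\]
Theorem~\ref{thm:uni} gives $\|\Delta^\circ\|_{[-1,1]}\asymp d^2$. We first
show that nearly optimal minorants share the wells of $P^\circ$. We then show
that matching prescribed values on $Z$ costs almost nothing in the integral.

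\begin{lemma}\label{lem:stab}
There is an absolute integer $A>0$ with the following property. If
$\bar P\in\re[u]_d$ satisfies $\bar P\le|u|$ on $[-1,1]$ and
$\int_{-1}^1(P^\circ-\bar P)(1-u^2)^2\dd u\le d^{-2A}$, then
$\|P^\circ-\bar P\|_{[-1,1]}\le1$.
\end{lemma}

\begin{proof}
Below, exponents $O(1)$ do not depend on $A$. The Gauss rule with $d/2+1$ nodes
$u_i$ has a node at $0$ and index $d+2$, so it is canonical. Hence
$\Delta^\circ$ vanishes at all nodes, and its derivative vanishes at the
nonzero nodes.

Let $K$ be the reproducing kernel of degree $d/2$ for the weight $(1-u^2)^2$.
The Gauss weights are $1/K(u_i,u_i)$, and the Lagrange polynomials are
$L_i=K(\cdot,u_i)/K(u_i,u_i)$. By \eqref{eq:J2}, the weights are at least
$d^{-O(1)}$ and $|L_i|\le d^{O(1)}$. By Markov's inequality, the nodes are at
least $d^{-O(1)}$ apart. They are at distance at least $cd^{-2}$ from $\pm1$
\cite[Theorem~8.1.2]{Sz}.

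Suppose the conclusion fails. Rescaling $P^\circ-\bar P$ gives a polynomial $D$
with
\[
\|D\|_{[-1,1]}=1,\qquad\Delta^\circ+D\ge0,\qquad
\int_{-1}^1D(u)(1-u^2)^2\dd u\le d^{-2A}.
\]
The Gauss rule yields $0\le D(u_i)\le d^{O(1)-2A}$. Let $\eta=d^{-A}$ with $A$
large. For $u_i\ne0$, Taylor's formula and Markov's inequality give
\[
0\le(\Delta^\circ+D)(u_i\pm\eta)\le D(u_i)\pm\eta D'(u_i)+d^{O(1)}\eta^2.
\]
So $|D'(u_i)|\le d^{O(1)-A}$. Thus $uD(u)$ and its derivative are bounded by
$d^{O(1)-A}$ at every node, including $0$. This polynomial has degree at most
$d+1$, so it equals its Hermite interpolant. The Hermite basis consists of
$(1-2L_i'(u_i)(u-u_i))L_i^2$ and $(u-u_i)L_i^2$, which are bounded by
$d^{O(1)}$. Hence $|uD(u)|\le d^{O(1)-A}$ on $[-1,1]$. The mean value theorem
and Markov's inequality now give $1=\|D\|_{[-1,1]}\le d^{O(1)-A}$. This is
false for large $A$.
\end{proof}

The next proof uses a polynomial that equals one at the origin, vanishes at
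$1$, and has modulus barely above one on the unit circle. This device comes
from Hal\'asz's work on power sums; see \cite{Tur}.

\begin{lemma}\label{lem:red}
Let $G\in\re[x]_d$, and let $Z\subseteq X$ with $|Z|\le d^{1/10}$. There are an
integer $\ell\asymp d^{7/10}$ and a polynomial $q\in\re[x]_{d-\ell}$ such that
\[
q\le G\mbox{ on }X,\qquad q=G\mbox{ on }Z,\qquad
\|q\|_X\le Cd^{6+N/2}\|G\|_X.
\]
The constants depend only on $N$.
\end{lemma}

\begin{proof}
Put $L=\lceil4d^{1/10}\rceil$ and $\ell=\lfloor d/((4N+4)L^3)\rfloor$.

{\it Step 1: one Chebyshev polynomial.} Let $k\ge d/(2N+2)$, and fix at most
$L/2$ points $\cos\vartheta_j$. We construct $q_\pm\in\re[u]_{k-\ell}$ with
$q_-\le T_k\le q_+$ and $|q_\pm|\le C$ on $[-1,1]$, and with $q_\pm=T_k$ at
these points. With $\rho=1-1/L$, let
\[
h(\zeta)=(1-\zeta)\,\frac{1-(\rho\zeta)^{L^2}}{1-\rho\zeta}.
\]
This polynomial has degree $L^2$, with $h(0)=1$ and $h(1)=0$. On the unit
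circle, $|h|\le2(1+e^{-L})/(1+\rho)\le(1+1/L)^2$. Define
\[
\Pi(\zeta)=\prod_jh(\zeta^\ell e^{i\ell\vartheta_j})\,
h(\zeta^\ell e^{-i\ell\vartheta_j}).
\]
It is a real polynomial in $\zeta^\ell$ with constant term one, and its degree
in $\zeta$ is at most $\ell L^3\le k/2$. It vanishes at $e^{\pm i\vartheta_j}$
and is bounded by $e^2$ on the unit circle. For $\zeta=e^{i\vartheta}$, put
\[
q_\pm(\cos\vartheta)=\operatorname{Re}\big(\zeta^{-k}(1-\Pi(\zeta)^2)\big)
\pm|\Pi(\zeta)|^2.
\]
The right side is an even trigonometric polynomial of degree at most $k-\ell$.
It differs from $\cos k\vartheta$ by
$\pm|\Pi|^2-\operatorname{Re}(\zeta^{-k}\Pi^2)$. So $q_\pm$ have the required
properties.

{\it Step 2: products.} Lift $X$ to $\hat X=\mathbb{S}^5\times[-1,1]^N$, where
$\mathbb{S}^5$ consists of the points $\hat x=(x',x_0)$ with
$\|x'\|^2+x_0^2=1$. The preimage $\hat Z$ of $Z$ has at most $L/2$ points.
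Consider a function
\begin{equation}\label{eq:atom}
g=\pm T_{k_0}(v^T\hat x)\prod_{i=1}^NT_{k_i}(x''_i),\qquad
v\in\mathbb{S}^5,\quad k_0+\cdots+k_N\le d.
\end{equation}
It has a minorant on $\hat X$ of degree at most $d-\ell$ that is bounded by $C$
and equals $g$ on $\hat Z$. Indeed, if $\deg g\le d/2$, take $g$ itself.
Otherwise some factor $T_k$ has $k\ge d/(2N+2)$. Write $g=T_k\,\bar g$ with
$|\bar g|\le1$, and apply Step~1 to the values on $\hat Z$ of the argument of
$T_k$. Then
\[
\tfrac12(1+\bar g)\,q_--\tfrac12(1-\bar g)\,q_+
\]
is such a minorant.

{\it Step 3: the general case.} Expand
$G=\sum_{\mathbf k}G_{\mathbf k}(\hat x)\prod_iT_{k_i}(x_i'')$, where
$\deg G_{\mathbf k}\le d-|\mathbf k|$. By Parseval's identity and the
Cauchy--Schwarz inequality,
$\sum_{\mathbf k}|G_{\mathbf k}|\le Cd^{N/2}\|G\|_X$ on $\mathbb{S}^5$. For the
uniform probability measure on $\mathbb{S}^5$, the reproducing kernel of the
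polynomials of degree at most $j\le d$ has the form $H_j(v^T\hat x)$, where
$\deg H_j=j$ and $|H_j|\le H_j(1)\le Cd^5$ on $[-1,1]$. The Chebyshev
coefficients of $H_j$ therefore have absolute sum at most $Cd^6$. Moreover,
\[
G_{\mathbf k}(\hat x)=\int_{\mathbb{S}^5}
H_{d-|\mathbf k|}(v^T\hat x)\,G_{\mathbf k}(v)\dd v.
\]
The functions \eqref{eq:atom} form a compact set in a finite-dimensional space.
By Carath\'eodory's theorem, $G$ is thus a finite nonnegative combination of
them on $\hat X$, with total weight at most $Cd^{6+N/2}\|G\|_X$. Take the same
combination of the minorants from Step~2. Finally, average it over
$x_0\mapsto-x_0$ and substitute $x_0^2=1-\|x'\|^2$.
\end{proof}

\begin{theorem}\label{thm:adapt}
There are an integer $N$ and a constant $c>0$ such that the following holds for
the problem \eqref{eq:inst}, whose optimal value is zero. If $d$ is large and
divisible by four, and $|Z|\le d^{1/10}$, then every optimal solution $P$ of
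\eqref{eq:A} satisfies
\[
\min_{x\in X}P(x)\le-cd^2.
\]
\end{theorem}

\begin{proof}
Take $N=20A+100$, and put $M=\|\Delta^\circ\|_{[-1,1]}\asymp d^2$. It suffices
to rule out that $|x_1|-P\le M/2$ on $X$. If this holds, then
$G=P-P^\circ(x_1)$ satisfies $\|G\|_X\le M$. Take $q$ and $\ell$ from
Lemma~\ref{lem:red}. Choose an odd $l\asymp d^{3/5}$ with
$2Nl\,d^{1/10}\le\ell$, and define
\[
\phi(x)=1-\prod_{v\in Z}\Big(1-\prod_{i=1}^N
\chi_l\big(\tfrac{x_i''-v_i''}2\big)^2\Big).
\]
By \eqref{eq:chi}, we have $0\le\phi\le1$ on $X$, $\phi=1$ on $Z$, and
$\int\phi\dd\lambda\le C|Z|\,l^{-N}$. Also $\deg\phi\le\ell$.

The polynomial $\hat P=P^\circ+\phi q$ has degree at most $d$ and agrees with
$P$ on $Z$. Since
\[
\hat P\le(1-\phi)P^\circ+\phi P\le|x_1|,
\]
it is feasible for \eqref{eq:A}. As $\omega_0>0$, the optimality of $P$ gives
$\int P\dd\lambda\ge\int\hat P\dd\lambda$. Therefore
\[
\int(P^\circ-P)\dd\lambda\le\|q\|_X\int\phi\dd\lambda
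\le Cd^{8+N/2}\,d^{1-3N/5}=Cd^{-2A-1}.
\]
Let $\bar P$ be the conditional mean of $P$ given $x_1$. As in
Example~\ref{ex:toy}, it lies in $\re[x_1]_d$, and $0\le|u|-\bar P\le M/2$ on
$[-1,1]$. Lemma~\ref{lem:stab} gives $|P^\circ-\bar P|\le1$. Hence
$M\le M/2+1$, which is false for large $d$.
\end{proof}

\section{Conclusions}\label{sec:con}

The minorant with the largest integral always gives a valid lower bound, and
the $\mc{L}^1$ convergence proved in \cite[Theorem~4.1]{ZCN} is unaffected by
our examples. However, with two first-stage variables the bound need not
converge to the optimal value, and with three it can become arbitrarily poor as
the degree grows.

The cause is the way the minorant is selected. If one maximizes
$\min_X(f_1+P)$ over the feasible set of \eqref{eq:L}, then
Lemma~\ref{lem:jack}(b) gives a gap of $O(1/d)$ in every dimension. In the dual
problem, this amounts to treating $\lambda$ as a variable, as in the convergent
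moment hierarchy of Hohmann, Warrington and Lygeros \cite{HWL}. Our results
measure the cost of fixing $\lambda$ in advance.

Several questions remain open. We do not know whether the exceptional dilations
in Theorem~\ref{thm:upper}(b) can be removed. If no exceptions are allowed, we
locate the worst-case exponent only in $[2n-4,2n-3]$ for $n\ge2$, and in
$[-1,-1/2]$ for $n=1$. Theorems~\ref{thm:upper} and~\ref{thm:adapt} concern
exact nonnegativity constraints, and Theorem~\ref{thm:sos} uses the description
\eqref{eq:g2}. We have not determined what happens on boxes of dimension at
least two, or when reweighting continues without a limit on the number of
rounds.

\begin{thebibliography}{99}

\bibitem{BL} J.~R. Birge and F.~Louveaux, {\it Introduction to Stochastic
Programming}, 2nd ed., Springer, 2011.

\bibitem{BD} R.~Bojanic and R.~DeVore, On polynomials of best one sided
approximation, {\it Enseign. Math.} 12 (1966).

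\bibitem{BQM} J.~Bustamante, J.~M. Quesada and R.~Mart\'inez-Cruz, Best
one-sided $L_1$ approximation to the Heaviside and sign functions,
{\it J. Approx. Theory} 164 (2012).

\bibitem{HL} D.~Henrion and J.~B. Lasserre, Volume of quasi-homogeneous
sublevel sets: two linear algebra deterministic algorithms with convergence
rates, arXiv:2607.29269.

\bibitem{HWL} M.~Hohmann, J.~Warrington and J.~Lygeros, A two-stage polynomial
approach to stochastic optimization of district heating networks,
arXiv:1807.06266.

\bibitem{HV} J.~J. Holt and J.~D. Vaaler, The Beurling--Selberg extremal
functions for a ball in Euclidean space, {\it Duke Math. J.} 83 (1996).

\bibitem{KS} S.~Karlin and W.~J. Studden, {\it Tchebycheff Systems: With
Applications in Analysis and Statistics}, Interscience, 1966.

\bibitem{KR} A.~Kro\'o and S.~R\'ev\'esz, On Bernstein and Markov-type
inequalities for multivariate polynomials on convex bodies, {\it J. Approx.
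Theory} 99 (1999).

\bibitem{Las} J.~B. Lasserre, A ``joint+marginal'' approach to parametric
polynomial optimization, {\it SIAM J. Optim.} 20 (2010).

\bibitem{LC} H.~Li and Y.~Cui, A decomposition algorithm for two-stage
stochastic programs with nonconvex recourse, arXiv:2204.01269.

\bibitem{Lub} D.~S. Lubinsky, A new approach to universality limits involving
orthogonal polynomials, {\it Ann. of Math.} 170 (2009); arXiv:math/0701307.

\bibitem{NT} Y.~Nakatsukasa and A.~Townsend, Error localization of best $L_1$
polynomial approximants, arXiv:1902.02664.

\bibitem{PST} M.~A. Pinsky, N.~K. Stanton and P.~E. Trapa, Fourier series of
radial functions in several variables, {\it J. Funct. Anal.} 116 (1993).

\bibitem{STL} C.~Schlosser, M.~Tacchi and A.~Lazarev, Convergence rates for the
moment-SoS hierarchy, arXiv:2402.00436.

\bibitem{SP} B.~Sendov and V.~A. Popov, {\it The Averaged Moduli of
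Smoothness}, Wiley, 1988.

\bibitem{Sz} G.~Szeg\H{o}, {\it Orthogonal Polynomials}, 4th ed., American
Mathematical Society, 1975.

\bibitem{Tur} P.~Tur\'an, {\it On a New Method of Analysis and Its
Applications}, Wiley, 1984.

\bibitem{Wil} D.~R. Wilhelmsen, A Markov inequality in several dimensions,
{\it J. Approx. Theory} 11 (1974).

\bibitem{Won} R.~Wongkew, Volumes of tubular neighbourhoods of real algebraic
varieties, {\it Pacific J. Math.} 159 (1993).

\bibitem{XKLW} S.~Xiang, D.~Kong, G.~Liu and L.-L. Wang, Pointwise error
estimates and local superconvergence of Jacobi expansions, {\it Math. Comp.}
92 (2023).

\bibitem{ZCN} S.~Zhong, Y.~Cui and J.~Nie, Towards global solutions for
nonconvex two-stage stochastic programs: a polynomial lower approximation
approach, arXiv:2310.04243.

\bibitem{ZOK} R.~L. Zhu, M.~Oster and Y.~Khoo, S-SOS: stochastic
sum-of-squares for parametric polynomial optimization, arXiv:2406.08954.

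\end{thebibliography}
\end{document}
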